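\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm}
\bibpunct{(}{)}{;}{a}{}{,}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\mK}{\mathcal{K}}
\newcommand{\mD}{\mathcal{D}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\begin{document}
\title{Mean-shift Bayesian synthesis and the limits of\\ least squares model averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks whether a combination of least squares fits can be both admissible and asymptotically optimal.
For linear averaging the answer is generally no, however the weights depend on the data and whether or not an intercept is added.
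With a fixed number of regressors, the two properties are incompatible unless one model contains every regressor.
In replicated designs, where model dimensions grow with the sample size, they are incompatible unless the projections form a commuting lattice; without an intercept, this condition is exact.
We then construct, for any set of models, an explicit proper prior whose posterior mean is admissible and satisfies an oracle inequality with leading constant one.
In the designs above where the incompatibility holds, it asymptotically dominates every linear averaging estimator.
A finite sample example shows that admissible linear averages can miss the oracle risk by a factor of almost $\sqrt n$.

\bigskip
\noindent
{\em Keywords}: Model averaging, admissibility, Bayesian synthesis, oracle inequality, optimality.
\end{abstract}

\section{Introduction \label{sec:intro}}
Model averaging tries to obtain, from several misspecified models, a better fit than any one of them provides.
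Since \cite{hansen2007least}, success has meant asymptotic optimality: matching the best infeasible weights, as the Mallows model averaging (MMA) estimator does.
\cite{mt2019} added a free intercept, giving the mean-shift (MSA) estimator.
Behind their proposal is a broader thesis, drawn from Bayesian predictive synthesis \citep{mw2019}: linear averaging as a whole is deficient, and a coherent Bayesian combination should do better.
Their estimator is frequentist, and that thesis was left informal.
In this paper we state and prove both halves of it.
We also find that an intercept does not remove the deficiency.

Forecast combination goes back to \cite{bg1969}, and the intercept to \cite{gr1984}.
The frequentist theory of weight choice is now well developed \citep[e.g.,][]{wan2010least,hr2012,ply2023}, and \cite{peng2026} shows that the Mallows criterion attains the minimax rate of convex aggregation.
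Tuning by an unbiased risk estimate can, however, give an inadmissible estimator even in the simplest shrinkage problem \citep{tr2019}.
Bayesian model averaging \citep{hoeting1999,george1986} has the opposite problem.
It is coherent, but when all models are wrong it tends to select one of them, which has led many Bayesians to stacking \citep{yao2018}.

Several papers narrow this divide.
\cite{lc2017} interpret stacking as an asymptotic Bayes action, and \cite{zulj2024} prove optimality for cross-validated combinations of Bayesian fits.
\cite{yd2014} and \cite{gao2020} give priors for aggregating functions that are held fixed.
For estimators fitted on the same data, oracle inequalities with leading constant one are known for tempered exponential weights \citep{lb2006,ds2012} and for penalized criteria \citep{bellec2018}.
These results do not say whether some choice of weights is both admissible and optimal, or which prior attains the averaging oracle.

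We answer both questions.
Theorems~\ref{thm:fixed} and \ref{thm:lattice} show, in two asymptotic regimes, that outside an explicit class of model sets every admissible linear average has worst-case excess risk of order $n$.
Theorem~\ref{thm:main} gives a prior, with no tuning parameter, whose ordinary posterior mean attains the oracle for arbitrary models.
We call this posterior mean the mean-shift Bayesian synthesis (MSB) estimator, because the prior is generated by repeatedly shifting Gaussian distributions toward the candidate fits.
Both results rest on one quantity, the distance from the oracle to the set of gradient fields.
Admissible linear averages lose this amount relative to the oracle, and the MSB estimator gains it.

Section~\ref{sec:setup} gives the setup and the limits of linear averaging.
Section~\ref{sec:MSB} constructs the MSB estimator and proves its optimality.
Section~\ref{sec:finite} measures the gap in a finite sample example.

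\section{Model averaging under coherence \label{sec:setup}}
We observe $y=\mu+\varepsilon$, where $\varepsilon\sim N(0,\sigma^2I_n)$ and $\mu\in\mathbb R^n$ is unrestricted, so that all models may be misspecified.
The regressors are fixed.
The variance is known, and we scale it to $\sigma^2=1$.
Write $\varphi_\mu$ for the density of $y$, $R(\delta)=\E\|\delta(y)-\mu\|^2$ for the risk of an estimator $\delta$, and $\|\cdot\|_F$ for the Frobenius norm.
Symmetric matrices are ordered by positive semidefiniteness.

Let $P_1,\dots,P_M$ be the projection matrices of the models.
For $W$ in the unit simplex $H$, let $P(W)=\sum_mw_mP_m$.
The estimator $P(W)y+\alpha\one$ has risk
\[
R(W,\alpha)=\|(I-P(W))\mu-\alpha\one\|^2+\|P(W)\|_F^2 .
\]
We treat two cases together.
\emph{With a shift}, $\alpha\in\mathbb R$ and $Q=I-\one\one^\top/n$.
\emph{Without a shift}, $\alpha=0$ and $Q=I$.
In both cases the oracle risk is
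\begin{equation}\label{eq:xi}
\xi_n=\min_{W,\alpha}R(W,\alpha)=\min_{W\in H}\left\{\|Q(I-P(W))\mu\|^2+\|P(W)\|_F^2\right\}.
\end{equation}
By strict convexity, the minimizing $P^*=P(W^*)$ and $\alpha^*$ are unique.
They depend on $\mu$, and we call $\delta^*(y)=P^*y+\alpha^*\one$ the oracle.

A \emph{linear average} is any estimator of the form
\[
\delta(y)=P(W(y))y+\alpha(y)\one,\qquad W(y)\in H,
\]
with $W(\cdot)$ and $\alpha(\cdot)$ measurable, and $\alpha(\cdot)=0$ without a shift.
This covers MMA, MSA, jackknife averaging, exponential weights, and model selection.
Without a shift, MMA has risk at most $\xi_n+CM$ for every $\mu$, where $C$ is universal \citep[Theorem~2]{peng2026}.

We call an estimator \emph{coherent} if it is a posterior mean under some prior $\Pi$, proper or not; that is, almost everywhere,
\begin{equation}\label{eq:brown}
\delta(y)=y+\nabla\log f_\Pi(y),\qquad\text{where } f_\Pi(y)=\int\varphi_\theta(y)\,\Pi(d\theta)\in(0,\infty)\text{ for all }y .
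\end{equation}
Every admissible estimator of $\mu\in\mathbb R^n$ is coherent \citep[Theorem~3.1.1]{brown1971}.
Lower bounds for coherent estimators therefore apply to admissible ones.

A coherent estimator is a gradient field, while the oracle need not be.
To measure the difference, let
\[
\Theta_n(B)=\{\mu:\ Q\mu=\mu,\ \|\mu\|^2\le Bn,\ \xi_n\ge n/B\},\qquad
\kappa_n(B)=\inf_\Psi\sup_{\mu\in\Theta_n(B)}\|\nabla\Psi(\mu)-QP^*\mu\|^2,
\]
where $\Psi$ ranges over the $C^1$ functions on the range of $Q$.
On $\Theta_n(B)$ the oracle risk has order $n$, the most favorable case for the usual optimality conditions.

\begin{lemma}\label{lem:gap}
Fix $M$ and $B$.

(a) If $\delta$ is coherent and $\|Q\delta(y)\|$ grows at most linearly, then $\sup_{\Theta_n(B)}\E\|Q(\delta-\delta^*)\|^2\ge\kappa_n(B)$.

(b) If $\delta$ is a linear average and $\|\mu\|^2\le Bn$, then $R(\delta)\ge\xi_n+\E\|Q(\delta-\delta^*)\|^2-C_{M,B}\sqrt n$.
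\end{lemma}

{\it Proof.}
For (a), write $\delta=\nabla\psi$ with $\psi$ smooth, by \eqref{eq:brown}.
On the range of $Q$, the function $\Psi(\mu)=\E[\psi(\mu+\varepsilon)-\psi(\varepsilon)]$ is finite and $C^1$, with gradient $Q\,\E\delta$.
Since $Q\,\E\delta^*=QP^*\mu$, the claim follows from Jensen's inequality.

For (b), define the $M\times M$ matrices
\[
G_{lm}=\langle Q(P_ly-\mu),Q(P_my-\mu)\rangle,\qquad
\bar G_{lm}=\langle Q(I-P_l)\mu,Q(I-P_m)\mu\rangle+\tr(P_lP_m).
\]
We have $|\E G_{lm}-\bar G_{lm}|\le1$ and $\mathrm{Var}(G_{lm})\le4\|\mu\|^2+2n$.
Thus $\zeta=\max_{l,m}|G_{lm}-\bar G_{lm}|$ has expectation $O(\sqrt n)$.
Since $W^*$ minimizes $W^\top\bar GW$ on the convex set $H$, every $W\in H$ satisfies $(W-W^*)^\top\bar G(W-W^*)\le W^\top\bar GW-\xi_n$.
Taking $W=W(y)$,
\[
\|Q(\delta-\delta^*)\|^2=(W-W^*)^\top G(W-W^*)\le W^\top GW-\xi_n+5\zeta\le\|\delta-\mu\|^2-\xi_n+5\zeta .
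\]
Now take expectations. Q.E.D.

\medskip
A linear average has $\|Q\delta(y)\|\le\|y\|$, so both parts apply when it is coherent:
\begin{equation}\label{eq:lose}
\sup_{\mu\in\Theta_n(B)}\{R(\delta)-\xi_n\}\ge\kappa_n(B)-O(\sqrt n).
\end{equation}
We say that \emph{the oracle is incoherent} if there are $B,c>0$ with $\kappa_n(B)\ge cn$ for all large $n$.
Since $\xi_n\le(B+1)n$, the worst-case ratio $R(\delta)/\xi_n$ on $\Theta_n(B)$ then stays bounded away from one, uniformly over all coherent linear averages.

Consider first the classical setting with a fixed set of $p$ regressors, the columns of $Z_n$.
Each model uses a fixed subset of them, and each column is used by some model.
With a shift, the constant is not counted among the $p$ regressors, and each model may include or omit it.
Assume that the Gram matrix of $Z_n$ (of $[\one,Z_n]$ with a shift), divided by $n$, has a positive definite limit.

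\begin{theorem}\label{thm:fixed}
If no model contains all $p$ regressors, then the oracle is incoherent, with or without a shift.
\end{theorem}

Without a shift the condition is exact: a model containing all the regressors gives a coherent estimator with risk at most $\xi_n+p$.
In this setting, then, a coherent linear average can be optimal only when a single fixed model already is.

\medskip
{\it Proof.}
Suppose that $\kappa_n(2)/n\to0$ along a subsequence.
Let $O_n=QZ_n(Z_n^\top QZ_n)^{-1/2}$.
The matrices $O_n^\top(I-P_m)O_n$ are continuous functions of the normalized Gram matrix, so they converge to matrices $K_m\ge0$.
For $x\in\mathbb R^p$, put $u_m(x)=x^\top K_mx/2$, and let $\rho(x)$ be the point of least norm in the convex hull of $K_1x,\dots,K_Mx$.
The map $\rho$ is continuous and positively homogeneous, and
\begin{equation}\label{eq:obtuse}
\langle\rho(x),K_mx-\rho(x)\rangle\ge0\quad\text{for all }m .
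\end{equation}
We show in turn that $\rho=\nabla u$ for some $u$, that $u=\min_mu_m$, and that one $u_m$ is the smallest everywhere.

{\it Step 1.}
For $\|x\|\le1$, take $\mu=\sqrt n(O_nx+o_n)$, where $o_n$ is a unit vector orthogonal to $\one$ and all regressors.
Then $\mu\in\Theta_n(2)$.
The objective in \eqref{eq:xi}, divided by $n$, is $1+\|\sum_mw_mK_mx\|^2+o(1)$, uniformly in $W$ and $x$.
By \eqref{eq:obtuse}, any $v$ in the convex hull satisfies $\|v-\rho(x)\|^2\le\|v\|^2-\|\rho(x)\|^2$.
Hence $O_n^\top QP^*\mu/\sqrt n\to x-\rho(x)$ uniformly.
By our supposition, $\rho$ is a uniform limit of gradients on the unit ball.
Its integral around every closed curve vanishes there, and by homogeneity everywhere.
So $\rho=\nabla u$, with $u(x)=\int_0^1x^\top\rho(tx)\,dt=x^\top\rho(x)/2$.

{\it Step 2.}
The last formula makes $u(x)$ a convex combination of the $u_m(x)$, so $u\ge\min_mu_m\ge0$.
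For the reverse inequality, take a solution of $\dot x_t=-\rho(x_t)$ from any $x_0$.
Since $\frac d{dt}\|x_t\|^2=-4u(x_t)$, it extends to all $t\ge0$, and $\liminf_tu(x_t)=0$.
By \eqref{eq:obtuse}, $(u_m-u)(x_t)$ is nonincreasing.
Thus $(u_m-u)(x_0)\ge-u(x_t)$ for every $t$, which gives $u\le u_m$.

{\it Step 3.}
On any line, $u$ is $C^1$ and is the minimum of finitely many quadratic polynomials.
If the minimum passed from one polynomial to another at $t_0$, their difference would be a multiple of $(t-t_0)^2$.
That difference does not change sign, so the two polynomials must coincide.
Choose a point at which distinct forms $u_m$ take distinct values, and consider all lines through it.
We obtain $u=u_m$ for a single $m$, so $K_m\le K_l$ for all $l$.

Model $m$ omits a regressor, so $O_n^\top P_mO_n$ and its limit $I-K_m$ have rank less than $p$.
Hence some $x\ne0$ has $x^\top(I-K_l)x=0$ for every $l$.
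But each column $z_i$ of $Z_n$ lies in some model, and $Z_n^\top O_n=(Z_n^\top QZ_n)^{1/2}$, so
\[
\max_l\|P_lO_nx\|^2\ge\max_i\frac{(z_i^\top O_nx)^2}{\|z_i\|^2}
\]
is bounded away from zero.
This is a contradiction. Q.E.D.

\medskip
When model dimensions grow with $n$, averaging is useful even if the full model is a candidate.
To study this, consider a \emph{replicated design}.
Here $y$ is a $p\times r$ matrix, $n=pr$, and model $m$ fits $\bar P_my$, where $\bar P_1,\dots,\bar P_M$ are fixed $p\times p$ projection matrices and $r\to\infty$.
This is regression for $r$ units with common regressors and separate coefficients.

Call a family of projections a \emph{commuting lattice} if any two members $P,P'$ commute, and $PP'$ and $P+P'-PP'$ are again members.
Nested models are one example, and all subsets of orthogonal regressors are another.
All subsets of correlated regressors are not.

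\begin{theorem}\label{thm:lattice}
Consider a replicated design.

(a) If $\{\bar P_m\}$ is not a commuting lattice, the oracle is incoherent, with or without a shift.

(b) If it is a commuting lattice and there is no shift, some coherent linear average has risk at most $\xi_n+O(\sqrt n\log n)$, uniformly on $\|\mu\|^2\le Bn$ for every $B$.
It can be taken admissible if the null model is a candidate.
\end{theorem}

The algebra below has a precedent.
The Mallows criterion is a score matching criterion \citep[see][]{ghosh2025}, and \cite{fl2015} show that score matching and maximum likelihood agree when the Gaussian precision matrices form a Jordan algebra.
We need a converse statement, for arbitrary priors and on every facet of a polytope.
Part (b) is proved at the end of Section~\ref{sec:MSB}.

\medskip
{\it Proof of (a).}
Let $V$ be the orthogonal complement of the intersection of the ranges of the $\bar P_m$ within their sum.
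Identify $V$ with $\mathbb R^d$, let $K_m$ be the restriction of $I-\bar P_m$ to $V$, and let $\mK$ be the convex hull of the $K_m$.
Relative interior points of $\mK$ satisfy $0<K<I$.
The $K_m$ form a commuting lattice if and only if the $\bar P_m$ do.

For a symmetric $\Gamma>I$, take $\mu=\sqrt r\,(\Gamma-I)^{1/2}O_r$, where the $d\times r$ matrix $O_r$ has orthonormal rows that each sum to zero.
The objective in \eqref{eq:xi} is
\[
r\left\{\tr(K^2\Gamma)-2\tr K+d\right\},\qquad K\in\mK .
\]
Its minimum is positive, and its minimizer $K(\Gamma)$ is unique and continuous.
As $\Gamma$ runs around a closed curve, $\mu$ runs around a curve of length $O(\sqrt r)$ that lies in $\Theta_n(B)$ for some fixed $B$, and
\[
\oint\langle QP^*\mu,d\mu\rangle=-\frac r2\oint\tr\{K(\Gamma)\,d\Gamma\}.
\]
A gradient integrates to zero.
So if the right side is nonzero for some curve, then $\kappa_n(B)\ge cn$.
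It remains to show that, if $K(\cdot)$ is a gradient on $\{\Gamma>I\}$, then the $K_m$ form a commuting lattice.

{\it Step 1.}
Let $F$ be $\mK$ or one of its facets, and let $\mD_F$ be the linear space parallel to $F$.
We claim that
\begin{equation}\label{eq:tangent}
K-K^2\in\mD_F\qquad\text{for all }K\in F .
\end{equation}

Suppose first that every relative interior point of $F$ satisfies $0<K<I$, as holds for $F=\mK$.
Take such a point $K_0$.
If $F$ is a facet, let $U\in\mD_\mK$ be its inward normal; otherwise let $U=0$.
Let $\Gamma_0$ solve the Lyapunov equation
\[
K_0\Gamma_0+\Gamma_0K_0-2I=tU .
\]
At $t=0$ the solution is $K_0^{-1}>I$, so we may fix a small $t>0$ with $\Gamma_0>I$.
The left side is the gradient of $\tr(K^2\Gamma_0)-2\tr K$ at $K_0$.
For $\Gamma$ near $\Gamma_0$, the minimizer over the affine hull of $F$ is therefore smooth in $\Gamma$ and lies in $F$.
If $F$ is a facet, the derivative of the objective at that point in the direction $U$ remains positive.
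This minimizer is thus $K=K(\Gamma)$, and it satisfies
\begin{equation}\label{eq:foc}
\tr\{D(K\Gamma+\Gamma K-2I)\}=0\qquad\text{for all }D\in\mD_F .
\end{equation}

The derivative of $K(\cdot)$ at $\Gamma_0$ has range in $\mD_F$, and it is self-adjoint because $K(\cdot)$ is a gradient.
So it vanishes in every symmetric direction $E\perp\mD_F$.
Differentiating \eqref{eq:foc} in such a direction gives $\tr\{E(K_0D+DK_0)\}=0$.
Hence $K_0D+DK_0\in\mD_F$.
Replacing $K_0$ by $K_0+\epsilon D$ and subtracting, we get $D^2\in\mD_F$ for all $D\in\mD_F$.
Now \eqref{eq:tangent} follows from the identity
\begin{equation}\label{eq:var}
K-K^2=\sum_mw_m(K_m-K)^2\qquad\text{for }K=\sum_mw_mK_m ,
\end{equation}
since only members of $F$ have positive weight when $K\in F$.

Otherwise, $F$ is a facet with a relative interior point $K_0$ such that $K_0v=ev$ for some $v\neq0$ and $e\in\{0,1\}$.
Then $Kv=ev$ on all of $F$, but not on all of $\mK$.
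Counting dimensions, $\mD_F=\{D\in\mD_\mK:Dv=0\}$.
For $K\in F$, the matrix $K-K^2$ lies in $\mD_\mK$ by the first case and annihilates $v$.
This proves \eqref{eq:tangent}.

{\it Step 2.}
Fix $K\in\mK$.
The elements of $\mK$ that are polynomials in $K$ form a compact convex set containing $K$.
Let $J$ be an extreme point of this set.
By \eqref{eq:tangent}, $J\pm t(J-J^2)$ stays in the affine hulls of $\mK$ and of every facet containing $J$, so it belongs to the set for small $t$.
Hence $J=J^2$, and by \eqref{eq:var}, $J$ is one of the $K_m$.
Every $K\in\mK$ is thus a convex combination of matrices $K_m$ that are polynomials in $K$.

It follows that $\mK$ is covered by finitely many convex hulls of commuting subfamilies.
One of these has the same affine hull as $\mK$, so all the $K_m$ commute.
Finally, take $K=(K_l+K_m)/2$ with $K_l\ne K_m$.
Each projection with positive weight in the representation above agrees with $K$ on its eigenspaces for $0$ and $1$, and equals $0$ or $I$ on its eigenspace for $1/2$.
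Both choices must occur, and they are $K_lK_m$ and $K_l+K_m-K_lK_m$. Q.E.D.

\section{Mean-shift Bayesian synthesis \label{sec:MSB}}
When the oracle is incoherent, an optimal Bayes estimator must leave the class of linear averages.
The complete class theorem says that some admissible estimator is as good as MMA, but it does not identify one.
We now give an explicit prior.

\subsection{Prior}
The construction applies to any countable dictionary of affine estimators
\[
\delta_j(y)=A_jy+b_j,\qquad A_j\text{ symmetric},\quad 0\le A_j\le I,
\]
with masses $q_j>0$ satisfying $\sum_jq_j\le1$.
The $A_j$ need not commute.

Let $\mathcal G$ be the set of densities $N(\nu,K^{-1})$ with $0<K\le I$.
Each $f\in\mathcal G$ is the marginal density of $y$ under the prior $N(\nu,K^{-1}-I)$, whose posterior mean is
\[
y+\nabla\log f(y)=Ay+K\nu,\qquad A=I-K .
\]
For a density $f_\omega\in\mathcal G$, we write $\nu_\omega$, $K_\omega$, $A_\omega$ for these quantities, and $\delta_\omega$ for the posterior mean.

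A \emph{move} is a pair $s=(j,h)$ with $h=2^{-i}$, $i\ge2$.
Give it mass $q(s)=q_j/\{2i(i-1)\}$.
A \emph{path} $\omega$ is a finite nonempty sequence of moves, and $q(\omega)$ is the product of their masses.
Since $\sum_sq(s)\le1/2$, we have $\sum_\omega q(\omega)\le1$.
Define a density for each path recursively, where $\omega s$ denotes $\omega$ followed by $s=(j,h)$:
\begin{align}
f_s(y)&\propto\exp\left[-\tfrac12\left\{(1-h)\|y-\delta_j(y)\|^2+h\|y\|^2\right\}\right],\label{eq:root}\\
f_{\omega s}(y)&=\det\{I+h(A_\omega-A_j)\}\;f_\omega\bigl(y+h\{\delta_\omega(y)-\delta_j(y)\}\bigr).\label{eq:shift}
\end{align}
Equation \eqref{eq:shift} is the mean shift.
To first order in $h$, it moves probability mass in the direction from the current posterior mean to the candidate fit.

All these densities belong to $\mathcal G$.
The precision in \eqref{eq:root} is $(1-h)(I-A_j)^2+hI$, which lies between $hI$ and $I$.
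In \eqref{eq:shift}, put $D=A_\omega-A_j$, so that $-I\le D\le I$.
The new precision is $(I+hD)K_\omega(I+hD)>0$.
It is at most $I$ because, for $h\le1/4$,
\[
(I+hD)^{-2}\ge I-2hD\ge I-2hA_\omega\ge K_\omega .
\]

Our prior, up to normalization, and its marginal density are
\begin{equation}\label{eq:prior}
\Pi=\sum_\omega q(\omega)^2\,N(\nu_\omega,K_\omega^{-1}-I),\qquad f_\Pi=\sum_\omega q(\omega)^2f_\omega .
\end{equation}
The MSB estimator is the posterior mean,
\[
\tilde\mu(y)=\sum_\omega\Pi(\omega\mid y)\,\delta_\omega(y),\qquad\Pi(\omega\mid y)=q(\omega)^2f_\omega(y)/f_\Pi(y).
\]
The prior is proper, the Bayes risk is at most $n$, and the Bayes rule is unique almost everywhere.
Hence $\tilde\mu$ is admissible.

For model averaging we use the following dictionary.
Let $H_L(N)$ be the set of weights in $H$ that are multiples of $1/N$ and are supported on the first $L$ models.
For $N\ge1$, $1\le L\le M$, $W\in H_L(N)$, and $z\in\mathbb Z$ (only $z=0$ without a shift), set
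\begin{equation}\label{eq:dict}
\delta_j(y)=P(W)y+\frac z{\sqrt n}\one,\qquad
q_j=\frac1{4(1+z^2)\,N(N+1)\,L(L+1)\,|H_L(N)|}.
\end{equation}
Note that $|H_L(N)|\le\min\{L^N,(N+1)^L\}$.

\subsection{Optimality}
For a general dictionary, let
\[
R_j=R(\delta_j),\qquad\lambda_j=\log(16+\|\mu\|^2+R_j),\qquad\ell_j=\log(\lambda_j/q_j)>1 .
\]

\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that, for every $n$, every dictionary, every $\mu\in\mathbb R^n$, and every finite convex combination $\delta_v=\sum_jv_j\delta_j$ with nonrandom weights,
\[
R(\tilde\mu)+\E\|\tilde\mu-\delta_v\|^2\le R(\delta_v)+C\sum_jv_j\left(\sqrt{\lambda_j\ell_jR_j}+\ell_j\right).
\]
\end{theorem}

The idea is that appending a move to every path maps the prior into itself, at a fixed cost in mass.
No move can therefore raise the marginal likelihood by much.
To first order, the expected gain from a move is $h\,\E\langle\tilde\mu-\mu,\tilde\mu-\delta_j\rangle$, so this inner product must be small.
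The first-order expansion of a log density under a transport is the one used in Stein variational methods \citep{lw2016}.
To control the second-order term, we use the square-root summability device of \cite{bc1991} and \cite{zhang2006}.

\medskip
{\it Proof.}
Let $\Delta=\E\log\{\varphi_\mu(y)/f_\Pi(y)\}$.
In expectations involving $\omega$, we draw $y$ from $\varphi_\mu$ and then $\omega$ from $\Pi(\cdot\mid y)$.
We need three bounds, valid for every $j$ and every move $s=(j,h)$:
\begin{align}
\Delta&\le C(\lambda_jR_j+\ell_j),\label{eq:A}\\
\E\left[\|\delta_\omega(y)-\mu\|^2+\|A_\omega\|_F^2\right]&\le40\Delta,\label{eq:B}\\
\E\langle\tilde\mu-\mu,\tilde\mu-\delta_j\rangle&\le\frac2h\log\frac1{q(s)}+h(80\Delta+3R_j).\label{eq:C}
\end{align}
From the definition of $q(s)$, we also have
\begin{equation}\label{eq:cost}
\log\{1/q(s)\}\le C\ell_j\qquad\text{whenever }1/h\le8e^{\lambda_j}.
\end{equation}

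Given these, let $h_0=\frac14\{\ell_j/(\lambda_jR_j+\ell_j)\}^{1/2}$, and let $h$ be the power of two in $(h_0/2,h_0]$.
Then \eqref{eq:cost} applies, and \eqref{eq:A} and \eqref{eq:C} give
\[
\E\langle\tilde\mu-\mu,\tilde\mu-\delta_j\rangle\le C\left(\sqrt{\lambda_j\ell_jR_j}+\ell_j\right).
\]
The theorem follows by averaging over $j$ with weights $v_j$, since
\[
2\langle\tilde\mu-\mu,\tilde\mu-\delta_v\rangle=\|\tilde\mu-\mu\|^2+\|\tilde\mu-\delta_v\|^2-\|\delta_v-\mu\|^2 .
\]

{\it Proof of} \eqref{eq:A}:
Let $s=(j,\eta)$, where $\eta$ is the power of two in $(e^{-\lambda_j}/2,e^{-\lambda_j}]$.
Since $f_\Pi\ge q(s)^2f_s$, \eqref{eq:cost} gives $\Delta\le C\ell_j+\E\log(\varphi_\mu/f_s)$.
Let $S(y)$ be the expression in braces in \eqref{eq:root}.
Because $S\ge0$, we have $f_s\ge(2\pi)^{-n/2}(\det K_s)^{1/2}e^{-S/2}$.
Also, $\E S(y)=S(\mu)+\tr K_s$.
Thus
\[
2\,\E\log(\varphi_\mu/f_s)\le\|\mu-\delta_j(\mu)\|^2+\eta\|\mu\|^2+\sum_i(k_i-1-\log k_i),
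\]
where $k_i=(1-\eta)(1-a_i)^2+\eta$ and the $a_i$ are the eigenvalues of $A_j$.
Considering $k\ge1/2$ and $k<1/2$ separately shows that $k-1-\log k\le4(1-k)^2\log(1/\eta)$ on $[\eta,1]$.
As $1-k_i\le2a_i$, the sum is at most $16\log(1/\eta)\|A_j\|_F^2$.
Since $\eta\|\mu\|^2\le1$ and $R_j=\|\mu-\delta_j(\mu)\|^2+\|A_j\|_F^2$, we obtain \eqref{eq:A}.

\medskip
{\it Proof of} \eqref{eq:B}:
Put $G_\omega(y)=\{\|\delta_\omega(y)-\mu\|^2+\|A_\omega\|_F^2\}/80$.
We first show that
\begin{equation}\label{eq:hell}
\int\sqrt{f_\omega\varphi_\mu}\;e^{G_\omega}\,dy\le1 .
\end{equation}
After a translation and a rotation, the integral factors.
So we may assume $n=1$, $\mu=0$, and $f_\omega=N(\nu,1/k)$, with $a=1-k$.
Let $b=2k\nu/(1+k)$.
Then $\sqrt{f_\omega\varphi_0}$ is the $N(b/2,2/(1+k))$ density multiplied by
\[
\left\{1-\frac{a^2}{(1+k)^2}\right\}^{1/4}\exp\left\{-\frac{k\nu^2}{4(1+k)}\right\}\le\exp\left(-\frac{a^2}{16}-\frac{b^2}8\right).
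\]
Under that normal density, $\delta_\omega(y)=ay+k\nu$ has mean $b$ and variance $\tau\le2a^2$.
The mean of $e^{\delta_\omega^2/80}$ is therefore
\[
\left(1-\frac\tau{40}\right)^{-1/2}\exp\left(\frac{b^2}{80-2\tau}\right)\le\exp\left(\frac{a^2}{20}+\frac{b^2}{40}\right).
\]
Since $1/20+1/80=1/16$, \eqref{eq:hell} follows.

Now use $\Pi(\omega\mid y)\le\Pi(\omega\mid y)^{1/2}=q(\omega)(f_\omega/f_\Pi)^{1/2}$ to get
\[
\E\left[e^{G_\omega}\sqrt{f_\Pi/\varphi_\mu}\right]\le\sum_\omega q(\omega)\int\sqrt{f_\omega\varphi_\mu}\;e^{G_\omega}\,dy\le1 .
\]
Jensen's inequality gives $\E G_\omega\le\Delta/2$, which is \eqref{eq:B}.

\medskip
{\it Proof of} \eqref{eq:C}:
The map $\omega\mapsto\omega s$ is injective and $q(\omega s)=q(\omega)q(s)$.
Hence, for every $y$,
\[
\sum_\omega\Pi(\omega\mid y)\frac{f_{\omega s}}{f_\omega}=\frac{\sum_\omega q(\omega s)^2f_{\omega s}}{q(s)^2f_\Pi}\le\frac1{q(s)^2}.
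\]
Let $d_\omega=\delta_\omega-\delta_j$ and $D_\omega=A_\omega-A_j$.
Because $\log f_\omega$ is quadratic, and $\log(1+x)\ge x-x^2$ for $|x|\le1/4$,
\begin{align*}
\log\frac{f_{\omega s}}{f_\omega}
&=\log\det(I+hD_\omega)+h\langle d_\omega,\nabla\log f_\omega\rangle-\frac{h^2}2d_\omega^\top K_\omega d_\omega\\
&\ge h\,\frac{\dv(f_\omega d_\omega)}{f_\omega}-h^2\left(\|D_\omega\|_F^2+\tfrac12\|d_\omega\|^2\right).
\end{align*}
The field $f_\omega d_\omega=\nabla f_\omega+(y-\delta_j)f_\omega$ is linear in $f_\omega$.
Densities in $\mathcal G$ and their first two derivatives are uniformly bounded, so we may sum over $\omega$ term by term.
By Jensen's inequality, the last two displays give
\begin{equation}\label{eq:point}
\frac{\dv\{f_\Pi(\tilde\mu-\delta_j)\}}{f_\Pi}\le\frac2h\log\frac1{q(s)}+h\sum_\omega\Pi(\omega\mid y)\left(\|D_\omega\|_F^2+\tfrac12\|d_\omega\|^2\right).
\end{equation}
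The term in parentheses is at most $2\|A_\omega\|_F^2+\|\delta_\omega-\mu\|^2+2\|A_j\|_F^2+\|\delta_j-\mu\|^2$.
By \eqref{eq:B}, the sum has expectation at most $80\Delta+3R_j$.

The left side of \eqref{eq:point} equals $\dv(\tilde\mu-\delta_j)+\langle\tilde\mu-y,\tilde\mu-\delta_j\rangle$.
By the identity $\E\dv g=\E\langle y-\mu,g\rangle$ of \cite{stein1981}, its expectation is $\E\langle\tilde\mu-\mu,\tilde\mu-\delta_j\rangle$.
To justify the identity, note that $e^{\|y-\theta\|^2/2}$ has posterior mean at most $1/f_\Pi(y)$.
So $\|y-\theta\|^2$ has posterior mean at most $-2\log f_\Pi(y)$, which is bounded above by a quadratic in $y$.
Thus $\tilde\mu$ grows at most linearly, and its Jacobian, the posterior covariance, grows at most quadratically. Q.E.D.

\medskip
Theorem~\ref{thm:main} applies equally to ridge, spline, and kernel ridge smoothers.
We now return to the dictionary \eqref{eq:dict}.
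Let $\bar R_n=\max_mR(P_my+\alpha^*\one)$, and note that $\bar R_n\ge\xi_n$.

\begin{corollary}\label{cor:opt}
Let the models be arbitrary, let $M$ depend on $n$, and suppose $\|\mu\|^2\le n^b$ for a fixed $b$.
Then, for $n\ge2$,
\begin{equation}\label{eq:convex}
R(\tilde\mu)+\E\|\tilde\mu-\delta^*\|^2\le\xi_n+C_b\left\{\sqrt{(\bar R_n+1)\log n\,\log(Mn)}+\log(Mn)\right\}.
\end{equation}
Moreover, $\limsup_nR(\tilde\mu)/\xi_n\le1$ under any one of the following conditions:
\begin{description}
\item[(i)] $\bar R_n\log n\,\log(Mn)/\xi_n^2\to0$;
\item[(ii)] $M(\log n)^2/\xi_n\to0$;
\item[(iii)] the models are strictly increasing, there is no shift, and $\log n\,\log\log n/\xi_n\to0$.
\end{description}
\end{corollary}

Up to logarithms, (i) is the uniform version of the condition of \cite{mt2019}, and (ii) is the condition that \cite{peng2026} yields for MMA.
Condition (iii) allows any number of nested models.

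\medskip
{\it Proof.}
We have $\sqrt n|\alpha^*|\le\|\mu\|$.
Replacing $\sqrt n\alpha^*$ by an adjacent integer $z$ changes the square root of any risk by at most one.
For such $z$, $\lambda_j\le C_b\log n$.

The oracle is a convex combination of dictionary elements with $N=1$ and $z$ adjacent to $\sqrt n\alpha^*$.
These have $R_j\le2\bar R_n+2$ and $\ell_j\le C_b\log(Mn)$, which gives \eqref{eq:convex}.
Since $\bar R_n\ge\xi_n$, the remainder is $o(\xi_n)$ under (i).

For (ii), take $N=\lceil M(n+\|\mu\|^2)^{1/2}\rceil$, and round $W^*$ to $W\in H_M(N)$ with $\|W-W^*\|_1\le M/N$.
Then $\sqrt{R_j}\le\sqrt{\xi_n}+2$.
Under (ii), $M$ is polynomial in $n$, so $\ell_j=O(M\log n)$ and $\lambda_j\ell_j=o(\xi_n)$.
Apply Theorem~\ref{thm:main} to this single element.

For (iii), $P(W)$ has eigenvalue $a_m=\sum_{l\ge m}w_l$ on the range of $P_m-P_{m-1}$, where $P_0=0$.
Fix an even $N$.
Round each $a_m^*$ to a multiple of $1/N$, upward if $a_m^*\ge1/2$ and downward otherwise.
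The result corresponds to a weight vector, and neither $a_m$ nor $1-a_m$ grows by more than a factor $1+2/N$.
So $R_j\le(1+2/N)^2\xi_n$.
The last model $L$ with positive rounded weight has $a_L^*\ge1/N$ and dimension at least $L-1$, whence $L\le1+N^2\xi_n$.
Therefore $\ell_j=O(\log\xi_n+\log\log n)$, and $\lambda_j\ell_j=o(\xi_n)$.
Let $n\to\infty$ and then $N\to\infty$. Q.E.D.

\medskip
The second term on the left of \eqref{eq:convex} turns the loss in \eqref{eq:lose} into a gain.

\begin{corollary}\label{cor:dom}
Fix $M$, and let $R_{\rm lin}(\mu)$ be the infimum of the risk at $\mu$ over all linear averages.
Then
\[
R(\tilde\mu)\le R_{\rm lin}(\mu)+O(\sqrt n\log n)
\]
uniformly on $\|\mu\|^2\le Bn$, for every $B$.
If the oracle is incoherent, as in Theorems~\ref{thm:fixed} and \ref{thm:lattice}(a), there are $B,c>0$ and $\mu_n\in\Theta_n(B)$ such that, for all large $n$,
\[
R(\tilde\mu)\le R_{\rm lin}(\mu_n)-cn\qquad\text{at }\mu=\mu_n .
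\]
\end{corollary}

{\it Proof.}
Here $\bar R_n=O(n)$, and Lemma~\ref{lem:gap}(b) gives $R_{\rm lin}\ge\xi_n-O(\sqrt n)$.
By \eqref{eq:convex},
\[
R(\tilde\mu)\le R_{\rm lin}-\E\|\tilde\mu-\delta^*\|^2+O(\sqrt n\log n).
\]
Since $\tilde\mu$ is coherent and grows at most linearly, Lemma~\ref{lem:gap}(a) supplies $\mu_n$. Q.E.D.

\medskip
In this sense all linear averages, including MMA and MSA, are suboptimal, and one Bayes estimator improves on all of them.
With a fixed number of regressors, the full regression also does so.
The corollary is of most interest in replicated designs, where the full model may already be a candidate.

In the remaining case, synthesis reduces to averaging.

\begin{proposition}\label{prop:lattice}
If there is no shift and $\{P_m\}$ is a commuting lattice containing $0$, then $\tilde\mu$ is a linear average.
\end{proposition}

{\it Proof.}
Call $g:\{0,1\}^M\to[0,1]$ monotone if it is nondecreasing in each argument and $g(0)=0$.
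As the $P_m$ commute, $g(P_1,\dots,P_M)$ is defined by joint diagonalization.
For $t\in[0,1)$, the indicator of $\{g>t\}$ is zero or a maximum of nonempty products of coordinates.
By the lattice property, it evaluates to one of the $P_m$.
Integrating over $t$ gives $g(P_1,\dots,P_M)=P(W)$ for some $W\in H$.
Conversely, each $P(W)$ comes from a linear monotone $g$.

On joint eigenvalues $a$ of $A_\omega$ and $a'$ of $A_j$, \eqref{eq:root} and \eqref{eq:shift} produce, respectively,
\[
(1-h)\{1-(1-a')^2\}\qquad\text{and}\qquad1-(1-a)\{1+h(a-a')\}^2 .
\]
For $h\le1/4$, both are nondecreasing on $[0,1]^2$, vanish at the origin, and are at most one.
By induction, $A_\omega=P(W_\omega)$ for some $W_\omega\in H$.
All $\nu_\omega$ are zero, so $\tilde\mu$ has weights $\sum_\omega\Pi(\omega\mid y)W_\omega$. Q.E.D.

\medskip
{\it Proof of Theorem~\ref{thm:lattice}(b).}
If the null model is a candidate, use Proposition~\ref{prop:lattice} and \eqref{eq:convex}.
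Otherwise, put a flat prior on the smallest model of the lattice, and use \eqref{eq:prior} on its orthogonal complement.
The estimator is a coherent linear average, and the smallest model adds its dimension to both the risk and $\xi_n$. Q.E.D.

\section{Finite sample investigation \label{sec:finite}}
We finish with a calculation showing that the loss in \eqref{eq:lose} can be far larger than the oracle risk itself.
Let $e_1,e_2,e_3$ be orthonormal and orthogonal to $\one$.
The two models are the simple regressions on $e_1+\gamma e_2$ and $e_1-\gamma e_2$.
These regressors have correlation $(1-\gamma^2)/(1+\gamma^2)$, so a small $\gamma$ means near collinearity.
Consider the two means
\[
\mu'=\sqrt n\,(e_1+\gamma e_2+\gamma^2e_3),\qquad\mu''=\sqrt n\,(2e_1+\gamma e_2/2+\gamma^2e_3).
\]

\begin{proposition}\label{prop:example}
Let $n\ge1600$ and $n^{-1/4}\le\gamma\le1$.
At both means, $n\gamma^4\le\xi_n\le6n\gamma^4$.
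Every coherent linear average, with or without a shift, has $R(\delta)\ge c\gamma^{-2}\xi_n$ at one of them, where $c>0$ is universal.
\end{proposition}

{\it Proof.}
Use coordinates in an orthonormal basis starting with $e_1,e_2,e_3$, and let $t=w_1-w_2\in[-1,1]$.
The first two coordinates of a linear average are
\begin{equation}\label{eq:two}
\frac{(y_1,\gamma^2y_2)+\gamma t\,(y_2,y_1)}{1+\gamma^2}.
\end{equation}
Let $t_0=\mu_2/(\gamma\mu_1)$, which is $1$ at $\mu'$ and $1/4$ at $\mu''$.
With $t=t_0$, the second coordinate is unbiased, the first has absolute bias at most $2\sqrt n\gamma^2$, and the total variance is at most one.
The third coordinate contributes $n\gamma^4$ for any weights.
This gives the bounds on $\xi_n$.

If the estimator is coherent, \eqref{eq:two} shows that $t(y)(y_2,y_1)$ is the gradient in $(y_1,y_2)$ of a smooth function.
On $\{y_1>0\}$, that function is constant along the hyperbolas $y_1y_2=\text{const}$.
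Hence, on this set, $t$ depends only on $(y_3,\dots,y_n)$ and
\[
T=\frac{y_1y_2-\gamma n}{\sqrt n}=\frac{\mu_2\varepsilon_1+y_1\varepsilon_2}{\sqrt n},
\]
where the equality holds at both means.

Given $\varepsilon_1$ with $|\varepsilon_1|\le1$, we have $y_1>0$, and $T$ is normal with mean in $[-1,1]$ and standard deviation in $[1/2,3]$.
Its density on $[-1,1]$ is bounded below by a universal constant, and $|T|\le1$ implies $|\varepsilon_2|\le4$.
The vector $(y_3,\dots,y_n)$ is independent of $(y_1,y_2)$ and has the same law at both means.
For each value of $(T,y_3,\dots,y_n)$, we have $|t-t_0|\ge3/8$ at one of the two means.
So, at one of them, the event $\{|\varepsilon_1|\le1,\ |T|\le1,\ |t-t_0|\ge3/8\}$ has probability bounded below by a universal constant.
On that event, the error in the second coordinate is
\[
\frac{\gamma\,|\mu_1(t-t_0)+t\varepsilon_1+\gamma\varepsilon_2|}{1+\gamma^2}\ge\frac\gamma2\left(\frac{3\sqrt n}8-5\right)\ge\frac{\gamma\sqrt n}8 .
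\]
The risk is therefore at least a constant multiple of $n\gamma^2$. Q.E.D.

\medskip
Take $\gamma=n^{-1/4}\log n$, so that $\xi_n$ has order $(\log n)^4$.
Every admissible linear average then has a risk ratio of order at least $\sqrt n/(\log n)^2$ at one of the two means.
By Corollary~\ref{cor:opt}(ii), the admissible MSB estimator has risk ratio at most $1+o(1)$ at both.

All of our results assume normal errors with known variance.
We do not claim that the logarithmic factors in Section~\ref{sec:MSB} are necessary, and we have not studied how to compute the posterior over paths efficiently.

\end{document}
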